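# How Spectral Updates Parallelize Pivoting: Deterministic Rank-Revealing QR in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks, Garza-Vargas, Kulkarni and Srivastava asked whether a rank-revealing QR factorization can be computed deterministically in nearly matrix multiplication time. We show that it can, with column pivoting, in finite precision and in polylogarithmic parallel depth. The method echoes a recent finding about spectral gradient descent: replacing a matrix by its polar factor makes imbalanced components advance at one common rate. We obtain a common rate for pivots in three steps. First, we give each candidate pivot a weight and take the polar factor after every change of weights. Second, we find an update under which every undecided candidate approaches a decision at the same rate, whatever its leverage. Third, we choose the update deterministically. For an $n\times k$ matrix with orthonormal columns, $O(\log^2 n)$ rounds then select $k$ rows whose submatrix has inverse norm $O(\sqrt{k(n-k)})$. For a general square matrix, we obtain a backward stable strong rank-revealing QR factorization to accuracy $\varepsilon$ with $O(\log(n/\varepsilon))$ bits. Its singular value bounds match those of Gu and Eisenstat up to a constant, and its Frobenius error factor has the optimal order $\sqrt k$.

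## 1 Introduction

A rank-revealing QR (RRQR) factorization finds $k$ columns of a matrix that are well conditioned and nearly span the others (Hong & Pan, 1992; Gu & Eisenstat, 1996). It is a standard tool for rank detection, rank-deficient least squares and low-rank approximation. Without pivoting, QR can be computed stably at essentially the cost of one matrix product (Demmel et al., 2007a). The corresponding fast rank-revealing method multiplies by a random unitary matrix and selects no columns. Banks et al. (2023, Sec. 6) observed that all known deterministic algorithms take $\Omega(n^3)$ time, and posed the question: **can a rank-revealing QR factorization be computed deterministically in nearly matrix multiplication time?**

The obstacle is that pivots are chosen one at a time. Greedy pivoting takes the dominant column, updates all the others, and repeats (Businger & Golub, 1965). Deterministic methods with polynomial guarantees keep this pattern (Gu & Eisenstat, 1996; Deshpande & Rademacher, 2010; Osinsky, 2023). Even when the leading singular vectors are supplied, the fastest of them use order $nk^2$ operations in at least $k$ successive steps.

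A similar pattern arises in optimization. Vasudeva et al. (2025) showed that on imbalanced data, gradient descent learns the dominant principal components first. Spectral gradient descent (SpecGD), which replaces the gradient $U\Sigma V^*$ by its polar factor $UV^*$, learns all of them at one rate until each saturates. This suggests a sharper question: **can polar factors decide all the pivots together?**

**Imbalance as a Tool.** We introduce imbalance on purpose. Each candidate carries a weight, which moves until it saturates at a large value (selected) or a small value (rejected). A polar factor rebalances the components after every move. We prove that all unsaturated candidates then progress at the same rate (Proposition 1).

**Selection in Polylogarithmic Depth.** A common rate allows a common deadline. After $O(\log^2 n)$ rounds every weight has saturated, exactly $k$ weights are large, and the selected submatrix is well conditioned (Theorem 1). To our knowledge, no earlier deterministic algorithm with a polynomial guarantee has either nearly matrix multiplication work or polylogarithmic depth.

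**Rank-Revealing QR.** A variant of spectral bisection supplies the singular vectors and the triangular factor within a similar budget. This answers the question of Banks et al. for strong, column-pivoted factorizations (Theorem 2).

## 2 An Example with Imbalanced Groups

Split $n$ rows into $k\ge2$ groups of sizes $n_1>\dots>n_k\ge2$, and let every row of $V$ in group $c$ equal $e_c^\top/\sqrt{n_c}$. This is a noiseless, normalized analogue of the class-imbalanced mixture of Vasudeva et al. A $k\times k$ submatrix is invertible exactly when it contains one row from each group.

Greedy pivoting finds such a submatrix, but it visits one group per step. Taking the $k$ longest rows at once fails, because the two longest rows are equal.

Now scale row $i$ by $e^{\theta_i}$ and take the polar factor. The squared length of row $i$ becomes
$$\frac{e^{2\theta_i}}{\sum_{j\text{ in the group of }i}e^{2\theta_j}}.$$
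Every group has total mass one, whatever its size and weights, so all $k$ groups can choose a row at the same time. A general $V$ has no groups, and changing one weight affects every row. We show next that the rows still progress together.

## 3 Pivoting by Spectral Updates

**Notation.** Matrices are real or complex. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_i$ for the $i$th largest singular value. The rows of $V$ indexed by $\mathcal I$ form $V_{\mathcal I}$. For $X$ of full column rank, $\operatorname{polar}(X)=X(X^*X)^{-1/2}$. A *reflection* is a Hermitian unitary matrix.

**Model of Computation.** We use floating-point arithmetic with $b$ bits. *Work* counts arithmetic operations and comparisons, and *depth* is the longest chain of dependent operations. Fix any $\alpha>\omega$, where $\omega$ is the matrix multiplication exponent. A recursive bilinear algorithm multiplies $n\times n$ matrices $X,Y$ with work $O(n^\alpha)$ and depth $O(\log n)$. Its error is at most $n^{O(1)}2^{-b}\|X\|\|Y\|$ (Demmel et al., 2007b).

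**Reweighting Model.** Let $V$ be $n\times k$ with orthonormal columns, where $1\le k<n$. For $\theta\in\mathbb R^n$, set $\Theta=\operatorname{diag}(\theta)$ and
$$U=\operatorname{polar}(e^{\Theta}V),\qquad P=UU^*,\qquad P^\perp=I-P,\qquad p_i=P_{ii},\qquad q_i=1-p_i. \tag{RM}$$
Here $U$ is the SpecGD direction at $X=0$ for the row-weighted loss $\frac12\|e^{\Theta/2}(X-V)\|_F^2$. The number $p_i\in[0,1]$ is the *leverage* of row $i$.

**Table 1.** Selecting $k$ rows of $V$. Logarithmic factors in the work are omitted.

| Method | Deterministic | Bound on $\lVert V_{\mathcal I}^{-1}\rVert$ | Work | Depth |
|---|---|---|---|---|
| Greedy pivoting | yes | $O(2^k\sqrt{n-k})$ | $nk^2$ | $\ge k$ |
| Gu & Eisenstat (1996) | yes | $O(\sqrt{k(n-k)})$ | $nk^2$ | $\ge k$ |
| Osinsky (2023) | yes | $\sqrt{1+k(n-k)}$ | $nk^2$ | $\ge k$ |
| Volume sampling via Anari et al. (2023) | no | $O(\sqrt{k(n-k)})$ with constant probability | $\operatorname{poly}(n)$ | $\operatorname{polylog}(n)$ |
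| Theorem 1 | yes | $\sqrt{21k(n-k)}$ | $nk^{\alpha-1}$ | $O(\log^4 n)$ |

### 3.1 Theoretical Analysis

Selection and rejection play symmetric roles, as the following lemma shows.

**Lemma 1.** *If the columns of $N$ are a basis of $\operatorname{range}(V)^\perp$, then*
$$P=e^{\Theta}V(V^*e^{2\Theta}V)^{-1}V^*e^{\Theta},\qquad P^\perp=e^{-\Theta}N(N^*e^{-2\Theta}N)^{-1}N^*e^{-\Theta}.$$

Indeed, these are the orthogonal projectors onto the ranges of $e^\Theta V$ and $e^{-\Theta}N$. The two ranges are orthogonal and have complementary dimensions.

**Evolution of the Weights.** Fix a Hermitian matrix $G$ with $I\preceq G\preceq nI$. The basic case is $G=I$. We track
$$\mathcal L(\theta)=\operatorname{tr}\big(e^{-\Theta}Pe^{-\Theta}\big)+\operatorname{tr}\big(G\,e^{\Theta}P^\perp e^{\Theta}\big),\qquad \psi_i(\theta)=e^{-\theta_i}p_i+e^{\theta_i}q_i.$$
The loss $\mathcal L$ is large when a light row keeps its leverage or a heavy row is redundant. The quantity $\psi_i$ measures how undecided row $i$ is. Since $\psi_i\ge e^{-|\theta_i|}$, it can be small only if $|\theta_i|$ is large.

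Let $\mathcal A$ be the set of rows still moving. A *signing* $z$ has $z_i=\pm1$ on $\mathcal A$ and $z_i=0$ elsewhere. With step size $\eta$, the update is $\theta\leftarrow\theta+\delta(z)$, where
$$\delta_i(z)=\eta z_i+\eta^2(2p_i-1)\quad(i\in\mathcal A),\qquad \delta_i(z)=0\quad(i\notin\mathcal A). \tag{1}$$

**Proposition 1 (Simplified).** *For a uniformly random signing, $\eta\le1/16$ and every $i\in\mathcal A$,*
$$\mathbb E\,\psi_i(\theta+\delta)=\big(1-\tfrac{\eta^2}2+O(\eta^4)\big)\psi_i(\theta),\qquad \mathbb E\,\mathcal L(\theta+\delta)=\big(1+O(\eta^4)\big)\mathcal L(\theta).$$
*The implied constants are absolute.*

The rate $\eta^2/2$ depends on neither the row, its leverage, the weights nor the dimension. This is the counterpart of equal-rate learning in SpecGD, and it requires no joint diagonalizability. App. B.1 gives the full statement, which also shows how to find a good signing deterministically.

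**Theorem 1 (Simplified).** *A deterministic algorithm finds a set $\mathcal I$ of $k$ rows, with complement $\mathcal J$, such that*
$$\|V_{\mathcal I}^{-1}\|^2\le 1+\|V_{\mathcal J}V_{\mathcal I}^{-1}\|_F^2\le 21\,k(n-k).$$
*It performs $O(\log^2n)$ updates (1), with work $O(nk^{\alpha-1}\log^3n)$, depth $O(\log^4n)$ and $O(\log n)$ bits.*

**Proof Sketch.** Stop row $i$ once $e^{2|\theta_i|}$ reaches a threshold $\Omega$ of order $\sqrt{k(n-k)}$. The total of $\psi_i$ over the moving rows decays at rate $\eta^2/2$, so all rows stop within $O(\eta^{-2}\log n)$ rounds. During this time $\mathcal L$ grows by a factor $\exp(O(\eta^2\log n))$, which is close to one when $\eta^2$ is a small multiple of $1/\log n$. Thus $\mathcal L\le\Omega/2$ at the end. This inequality forces exactly $k$ heavy rows and bounds their conditioning. The algorithm is in App. A and the complete proof is in App. B.2.

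### 3.2 Extension to General Matrices

For a general matrix we apply Theorem 1 to its leading right singular vectors, following Golub et al. (1976). These must also be computed in small depth.

For Hermitian $H$, SpecGD on $\frac12\|W-H\|_F^2$ updates $W$ by a multiple of $\operatorname{sign}(H-W)$. With geometrically decreasing steps, it refines all the eigenvalues together. App. B.3 takes similar steps in the following subroutine, a deterministic parallel form of spectral bisection.

**Proposition 2.** *Let $0<\varepsilon\le1/2$. The following can be computed deterministically with work $O(n^\alpha\log^2(n/\varepsilon))$, depth $O(\log^5(n/\varepsilon))$ and $O(\log(n/\varepsilon))$ bits.*

1. *For Hermitian $H$ of order $n$ with $\|H\|=O(1)$: a real diagonal $\Lambda$ and a matrix within $\varepsilon$ of a unitary $U$, such that $\|H-U\Lambda U^*\|\le\varepsilon$.*
2. *For square $B$ of order $n$ with $\|B\|\le1$: an upper triangular $R$ and a matrix within $\varepsilon$ of a unitary $Q$, such that $\|B-QR\|\le\varepsilon$.*

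Combining this with Theorem 1 gives the main result.

**Theorem 2.** *Let $A$ be $n\times n$ with $\|A\|\le1$. Let $1\le k<n$, $0<\varepsilon\le1/2$ and $f=7\sqrt{k(n-k)}$. A deterministic algorithm returns a permutation $\Pi$, a matrix within $\varepsilon$ of a unitary $Q$, and an upper triangular $R$ with*
$$\|A\Pi-QR\|\le\varepsilon,\qquad R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\text{ of order }k.$$
*For all $i\le k$ and $j\le n-k$,*
$$\sigma_i(R_{11})\ge\frac{\sigma_i(A)}{f}-\varepsilon,\qquad \sigma_j(R_{22})\le f\,\sigma_{k+j}(A)+\varepsilon,$$
$$\|R_{22}\|_F\le7\sqrt k\,\Big(\sum_{l>k}\sigma_l(A)^2\Big)^{1/2}+\varepsilon.$$
*If $\sigma_k(A)\ge2f\varepsilon$, then also $\|R_{11}^{-1}R_{12}\|\le3f^2$. The algorithm uses work $O(n^\alpha\log^3(n/\varepsilon))$, depth $O(\log^5(n/\varepsilon))$ and $O(\log(n/\varepsilon))$ bits.*

The proof is in App. B.4. No gap between singular values is assumed. The order $\sqrt k$ is optimal, since no selection of $k$ columns can guarantee a Frobenius factor below $\sqrt{k+1}$ (Deshpande et al., 2006).

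## 4 Discussion and Outlook

We take from Vasudeva et al. (2025) the aim of letting imbalanced components advance together until they saturate. In our proof, the polar factor lets each round start from an orthonormal basis, however uneven the weights have become. The error from moving all the weights at once is then controlled by a spectral norm. It is small relative to each $\psi_i$ and does not grow with the number of moving rows.

Gaussian elimination with pivoting and the Householder and Givens QR methods are P-complete (Vavasis, 1989; Leoncini et al., 1999). These results have been read as evidence of a conflict between accuracy and parallelism. They concern the outputs of particular procedures. Theorem 2 shows that the guarantees sought from column pivoting can be obtained in polylogarithmic depth.

# Appendix

## A Algorithms

**Polar factor.** We use the Newton–Schulz iteration $X\leftarrow X(3I-X^*X)/2$. It acts on singular values by $r(x)=(3x-x^3)/2$, an increasing map of $[0,1]$ onto itself. We have $r(x)\ge11x/8$ for $x\le1/2$. With $v=1-x^2$, we also have
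$$1-r(x)^2=v^2(3+v)/4\le v^2. \tag{2}$$
So if the singular values start in $[1/\kappa,1]$, accuracy $\xi$ takes $O(\log\kappa+\log\log(1/\xi))$ steps. Each step is $O(1)$-Lipschitz on matrices of norm at most 2. Input and rounding errors are therefore amplified by at most $(2\kappa\log(1/\xi))^{O(1)}$.

**Signing.** Given $h(z)=\operatorname{Re}\sum_{j\ne l}z_jz_l\,a_{jl}$, the following procedure finds a signing with $h(z)\le0$.

Place the indices at the leaves of a balanced binary tree, and start from $z=\mathbf 1_{\mathcal A}$. Process the levels from the bottom up. At each node, sum the terms of $h$ that have one index in each child. If this sum is positive, negate $z$ on the right child.

This leaves the sums at lower nodes unchanged. Every term belongs to exactly one node, so $h(z)\le0$ at the end. With explicit coefficients, the work is $O(n^2)$ and the depth is $O(\log^2n)$.

**Selection.** Given $V$ and $G$, set
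$$g=\operatorname{tr}\big(G(I-VV^*)\big),\qquad m=\sqrt{kg},\qquad \Omega=\tfrac92m,\qquad \ell=\ln(23n\Omega),$$
$$\eta=2^{-11}\ell^{-1/2},\qquad t_*=\lceil3\ell/\eta^2\rceil,\qquad \gamma_t=\frac{m\,(1+\eta^2/2)^t}{10n\sqrt\Omega}.$$
Since $1\le g\le n^2$, we have $t_*=O(\log^2n)$. Initialize every coordinate of $\theta^0$ to $\frac14\ln(k/g)$, and write $\mathcal A_t=\{i:e^{2|\theta^t_i|}<\Omega\}$. For $t=0,\dots,t_*-1$:

1. Compute $U=\operatorname{polar}(e^{\Theta}V)$ at $\theta^t$.
2. Let $F_t=\mathcal L+\gamma_{t+1}\sum_{i\in\mathcal A_t}\psi_i$. Find a signing $z$ of $\mathcal A_t$ with $h(z)\le0$, where $h$ is the form (3) below for $F_t$.
3. Let $\theta^{t+1}$ be whichever of $\theta^t+\delta(z)$ and $\theta^t+\delta(-z)$ has the smaller value of $F_t$.

Return $\mathcal I=\{i:\theta^{t_*}_i>0\}$.

## B Proofs

### B.1 Proof of Proposition 1

The complete statement treats any nonnegative combination of the tracked quantities.

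**Proposition 3.** *Let $F=a\mathcal L+\sum_i\beta_i\psi_i$, where $a,\beta_i\ge0$ and $\beta_i=0$ outside $\mathcal A$. At a point $\theta$, define*
$$B_\pm=\operatorname{diag}(\beta_ie^{\mp\theta_i}),\qquad C_+=a\,e^{-2\Theta}+B_+,\qquad C_-=a\,e^{\Theta}Ge^{\Theta}+B_-,$$
$$M=4PC_+P-2B_+P-4P^\perp C_-P^\perp+2B_-P^\perp,\qquad h(z)=\operatorname{Re}\sum_{j\ne l}z_jz_lP_{jl}M_{lj}. \tag{3}$$
*For every signing $z$ and every $0<\eta\le1/16$,*
$$\frac{F(\theta+\delta(z))+F(\theta+\delta(-z))}2=F(\theta)-\frac{\eta^2}2\sum_i\beta_i\psi_i(\theta)+\eta^2h(z)+E,$$
*where $|E|\le2^{14}\eta^4F(\theta)$.*

Proposition 1 follows because $h(z)$ has mean zero for a random signing.

*Proof.* Let $\Delta=\operatorname{diag}(\delta(z))$ and
$$K(\eta)=U(U^*e^{2\Delta}U)^{-1}U^*,\qquad\text{so that }K(0)=P.$$
The matrices $e^{\Theta+\Delta}V$ and $e^\Delta U$ have the same range, so the new projector is $e^\Delta Ke^\Delta$. The terms of $F(\theta+\delta)$ that involve this projector therefore sum to
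$$F_+(\eta)=a\operatorname{tr}(e^{-2\Theta}K)+\sum_i\beta_ie^{-\theta_i}e^{\delta_i}K_{ii}. \tag{4}$$

*Second-order term.* Let $D=\operatorname{diag}(z)$, and let $P^\circ$ be $P$ with its diagonal set to zero. By (1),
$$e^{2\Delta}=I+2\eta D+4\eta^2D\operatorname{diag}(p)D+O(\eta^3).$$
The Neumann series gives
$$K=P-2\eta\,PDP+4\eta^2\,PDP^\circ DP+O(\eta^3).$$
For $i\in\mathcal A$, we have
$$e^{\delta_i}=1+\eta z_i+\eta^2(2p_i-\tfrac12)+O(\eta^3),\qquad z_i(PDP)_{ii}=p_i^2+\sum_{j\ne i}z_iz_j|P_{ij}|^2.$$
Hence the coefficient of $\eta^2$ in $e^{\delta_i}K_{ii}$ is
$$4(PDP^\circ DP)_{ii}-2\sum_{j\ne i}z_iz_j|P_{ij}|^2-\frac{p_i}2.$$
The terms in $p_i^2$ have cancelled, which is why the rate does not depend on the leverage. Summing, the coefficient of $\eta^2$ in $F_+$ is
$$\sum_{j\ne l}z_jz_lP_{jl}\,(4PC_+P-2B_+P)_{lj}-\frac12\sum_i\beta_ie^{-\theta_i}p_i. \tag{5}$$

*Remainder.* Let $\eta$ be complex with $|\eta|\le1/8$. Then $\|\Delta\|\le9/64$, so $\|e^{2\Delta}-I\|<1/3$ and $|e^{\delta_i}|<4/3$. Since $U^*U=I$, it follows that $\|(U^*e^{2\Delta}U)^{-1}\|\le3/2$.

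Thus $|\operatorname{tr}(CK)|\le\frac32\operatorname{tr}(CP)$ for every $C\succeq0$. So $F_+$ is analytic on this disc, with $|F_+(\eta)|\le2F_+(0)$. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $2\cdot8^jF_+(0)$.

In (1), negating $z$ is the same as negating $\eta$. Averaging over $\pm z$ therefore removes all odd powers. For $0<\eta\le1/16$, the even powers beyond the second contribute at most
$$2F_+(0)\sum_{j\ge2}(8\eta)^{2j}\le2^{14}\eta^4F_+(0).$$

*Complementary terms.* By Lemma 1, the terms involving $P^\perp$ have the same form, with $(P,\theta,\delta)$ replaced by $(P^\perp,-\theta,-\delta)$ and with $e^\Theta Ge^\Theta$ inside the trace. On $\mathcal A$ we have $-\delta_i=\eta(-z_i)+\eta^2(2q_i-1)$, so the same calculation applies with $-z$. Finally, $P^\perp_{jl}=-P_{jl}$ for $j\ne l$. Adding the two versions of (5) gives the claim. ∎

### B.2 Proof of Theorem 1

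The complete statement allows a general $G$ and inexact input.

**Theorem 3.** *Suppose $V$ and $G$ are given to accuracy $n^{-c}$, for a sufficiently large constant $c$. With $O(\log n)$ bits, the selection algorithm returns a set $\mathcal I$ of size $k$ for which $V_{\mathcal I}$ is invertible. Let $\mathcal J$ be its complement and let $Z=V_{\mathcal J}V_{\mathcal I}^{-1}$. Define the $n\times(n-k)$ matrix $N$ by $N_{\mathcal I}=-Z^*$ and $N_{\mathcal J}=I$. Then*
$$V^*N=0,\qquad \|V_{\mathcal I}^{-1}\|=\|N\|,\qquad \operatorname{tr}(N^*GN)\le21\,kg.$$
*The depth is $O(\log^4n)$. The work is $O(n^\alpha\log^3n)$ in general, and $O(nk^{\alpha-1}\log^3n)$ when $G=I$.*

For $G=I$, we have $g=n-k$ and $\operatorname{tr}(N^*N)=n-k+\|Z\|_F^2$. This gives Theorem 1.

*Proof.* We first work in exact arithmetic. Define
$$\Phi_t=\mathcal L(\theta^t)+\gamma_t\sum_{i\in\mathcal A_t}\psi_i(\theta^t).$$
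Each $\psi_i$ is a convex combination of $e^{\theta_i}$ and $e^{-\theta_i}$, so
$$\Omega^{-1/2}\le\psi_i(\theta^t)\le\Omega^{1/2}\qquad(i\in\mathcal A_t). \tag{6}$$

**The potential stays bounded.** At $\theta^0$ we have $P=VV^*$, so $\mathcal L(\theta^0)=k\sqrt{g/k}+g\sqrt{k/g}=2m$. By (6), $\Phi_0\le2.1m$.

Stopped rows never move again, so $\mathcal A_{t+1}\subseteq\mathcal A_t$ and $\Phi_{t+1}\le F_t(\theta^{t+1})$. Proposition 3 and $h(z)\le0$ give
$$\begin{aligned}\Phi_{t+1}&\le(1+2^{14}\eta^4)\mathcal L(\theta^t)+\Big(1+\frac{\eta^2}2\Big)\Big(1-\frac{\eta^2}2+2^{14}\eta^4\Big)\gamma_t\sum_{i\in\mathcal A_t}\psi_i(\theta^t)\\&\le(1+2^{15}\eta^4)\Phi_t.\end{aligned} \tag{7}$$
Since $t_*\le4\ell/\eta^2$, the total growth factor is at most $\exp(2^{17}\eta^2\ell)=e^{1/32}$. Therefore
$$\Phi_{t_*}\le2.2m<\Omega/2. \tag{8}$$

**Every weight saturates.** Since $\ln(1+\eta^2/2)\ge\eta^2/3$, we have $\gamma_{t_*}\ge\gamma_0e^\ell=2.3m\sqrt\Omega$. By (6), a row in $\mathcal A_{t_*}$ would contribute at least $2.3m$ to $\Phi_{t_*}$, contradicting (8).

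All rows start in $\mathcal A_0$, because $e^{2|\theta_i^0|}\le\sqrt{kg}<\Omega$. Each move has size at most $2\eta$. Hence at $\theta=\theta^{t_*}$,
$$\Omega\le e^{2|\theta_i|}\le e^{4\eta}\Omega\le1.01\,\Omega\qquad\text{for all }i. \tag{9}$$

**Exactly $k$ rows are selected.** Since $G\succeq I$,
$$\frac\Omega2\ge\mathcal L(\theta)\ge\sum_i\big(e^{-2\theta_i}p_i+e^{2\theta_i}q_i\big)\ge\Omega\Big(\sum_{j\in\mathcal J}p_j+\sum_{i\in\mathcal I}q_i\Big).$$
Because $\sum_ip_i=k$, the integer $|\mathcal I|-k$ equals $\sum_{\mathcal I}q_i-\sum_{\mathcal J}p_j$. Its modulus is at most $1/2$, so it is zero.

The principal submatrix of $P$ on $\mathcal I$ has eigenvalues in $[0,1]$ and trace at least $k-\frac12$. It is therefore invertible, and by Lemma 1 so is $V_{\mathcal I}$.

**The selected rows are well conditioned.** The definition of $N$ gives $V^*N=0$ and $N^*N=I+ZZ^*$. From $V^*V=I$ we get $V_{\mathcal I}^{-*}V_{\mathcal I}^{-1}=I+Z^*Z$. Thus $\|V_{\mathcal I}^{-1}\|^2=\|N\|^2=1+\|Z\|^2$.

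Put $x=\operatorname{tr}(N^*GN)$, so that $x\ge\|Z\|^2$. By (9),
$$N^*e^{-2\Theta}N\preceq\big(1.01\,\Omega+\|Z\|^2/\Omega\big)I\preceq(1.01\,\Omega+x/\Omega)I.$$
Applying Lemma 1 with this basis $N$,
$$\frac\Omega2\ge\operatorname{tr}\big(GN(N^*e^{-2\Theta}N)^{-1}N^*\big)\ge\frac{x}{1.01\,\Omega+x/\Omega}.$$
Rearranging gives $x\le1.01\,\Omega^2<20.5\,kg$.

**Finite precision.** Regard $\Phi_t$ as the exact potential at the stored vector $\theta^t$. The polar factor is recomputed from $V$ in each round, so its errors do not accumulate. All weights, all $\gamma_t$ and the condition number of $e^\Theta V$ are $n^{O(1)}$.

Let $\xi=10^{-3}/t_*$. By App. A, $O(\log n)$ bits suffice to ensure the following in every round:

- The exact value $h(z)$ is at most $\xi$.
- Each stored candidate is within $\xi$ of $\theta^t+\delta(\pm z)$ in every coordinate.
- The chosen candidate has $F_t$ within $\xi$ of the better one.

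By (4) and its complementary version, moving each coordinate by at most $\xi$ multiplies $F_t$ by at most $e^{3\xi}$. So (7) becomes
$$\Phi_{t+1}\le e^{3\xi}(1+2^{15}\eta^4)(\Phi_t+2\xi).$$
This gives $\Phi_{t_*}\le e^{0.003+1/32}(2.1m+0.002)<2.18m$, so (8) still holds. Moves still have size at most $2\eta$. The remaining slack in the constants absorbs rounding the parameters to $O(\log n)$ bits.

**Cost.** A round uses $O(1)$ polar factors. Each takes $O(\log n)$ Newton–Schulz steps, with work $O(nk^{\alpha-1})$ and depth $O(\log n)$ per step. The scalar exponentials cost $O(n\log n)$ per round. Forming $h$ and evaluating $F_t$ take $O(1)$ products of order $n$. With $O(\log^2 n)$ rounds, this proves the general bounds.

For $G=I$ we avoid matrices of order $n$. The value $F_t$ depends only on the weights and the row norms of $U$. The matrix $C_-$ is diagonal, so $M$ agrees off the diagonal with $XY^*$, where
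$$X=\big[\,(4P(C_+-C_-)+4C_--2B_+-2B_-)U,\ \ 4U\,\big],\qquad Y=[\,U,\ \ C_-U\,].$$
These matrices are $n\times2k$ and cost $O(nk^{\alpha-1})$ to form. Write $D_{\mathcal S}=\operatorname{diag}(z_i:i\in\mathcal S)$. For disjoint index sets $\mathcal S$ and $\mathcal T$,
$$\sum_{j\in\mathcal S,\ l\in\mathcal T}z_jz_lP_{jl}M_{lj}=\operatorname{tr}\big[(Y_{\mathcal S}^*D_{\mathcal S}U_{\mathcal S})(U_{\mathcal T}^*D_{\mathcal T}X_{\mathcal T})\big].$$

Run the signing procedure explicitly inside $\lceil n/k\rceil$ blocks of at most $k$ indices, at cost $O(k^\alpha)$ per block. For each block and each higher node $\mathcal S$, store $Y_{\mathcal S}^*D_{\mathcal S}U_{\mathcal S}$ and $U_{\mathcal S}^*D_{\mathcal S}X_{\mathcal S}$. Each higher node then takes $O(k^2)$ work, and the sign flips take $O(n\log n)$ in total. A round thus costs $O(nk^{\alpha-1}\log n)$. ∎

### B.3 Proof of Proposition 2

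Let $u=n^{O(1)}2^{-b}$ bound the error of one matrix product, sum or trace on operands of bounded norm. Results that should be Hermitian are symmetrized.

The letter $\Gamma$ denotes a quantity $(n\log(1/u))^{O(1)}$, which we enlarge a fixed number of times. We take $b$ to be a large enough multiple of $\log(n/\varepsilon)$ that $\Gamma^2u\le\varepsilon$.

Newton–Schulz is slow on eigenvalues near zero. The first lemma tilts the iteration so that every eigenvalue is resolved by the same deadline.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $X$ be Hermitian of order at most $n$ with $\|X\|\le1$, given with error at most $c_0u$. Using $O(\log(n/\varepsilon))$ products, one can compute a Hermitian matrix that is*

*(a) within $\Gamma u$ of $\varphi(X)$, for some $\varphi:[-1,1]\to\{\pm1\}$ with $x\varphi(x)\ge-1/2$, and*

*(b) within $c_0u$ of some reflection.*

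*If the input is block diagonal, so is the output.*

*Proof.* For $s=\pm1$, let $r_s(x)=r(x)+\frac s4(1-x^2)^2$. This map fixes $\pm1$, and $r_s'(x)=(1-x^2)(\frac32-sx)\ge0$ on $[-1,1]$. Also $r_s(\frac12)\ge\frac{35}{64}$ and $r_s(-\frac12)\le-\frac{35}{64}$. So $r_s$ maps each of $[-1,1]$, $[\frac12,1]$ and $[-1,-\frac12]$ into itself.

With $v=1-x^2\in[0,1]$, identity (2) gives
$$1-r_s(x)^2=v^2\Big(\frac{3+v}4-\frac{v^2}{16}\Big)-\frac s2r(x)v^2\le\frac{15}{16}v^2-\frac s2r(x)v^2. \tag{10}$$

Iterate $X\leftarrow r_s(X)$, taking $s$ to be the sign of the computed $\operatorname{tr}[r(X)(I-X^2)^2]$, with $\operatorname{sign}(0)=1$. Run $\lceil16\ln(6n)\rceil+\lceil\log_2\log_2(1/u)\rceil$ steps. Let $X_j$ be the exact iterates obtained with the same signs.

The maps $r_s$ are $O(1)$-Lipschitz on matrices of norm at most 2. So the computed iterates stay within $\Gamma u$ of $X_j$, and the traces are accurate to $1/48$. By (10),
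$$\operatorname{tr}(I-X_{j+1}^2)\le\tfrac{15}{16}\operatorname{tr}(I-X_j^2)+\tfrac1{96}.$$
After $\lceil16\ln(6n)\rceil$ steps this trace is at most $1/3$, so every eigenvalue has $v\le1/3$.

For either sign, (10) is at most $\frac32v^2$. Hence $\frac32v\le\frac12$ is at least squared in each later step, and finally $v\le u$. Let $\varphi$ be the sign of the composed polynomial. The invariant intervals give $x\varphi(x)\ge-1/2$, and the last iterate satisfies (a).

Finish with one step of $r$. This preserves (a). In exact arithmetic it would bring the eigenvalues within $2(\Gamma u)^2\le2u$ of $\pm1$. Its own rounding error is $O(u)$, with a constant independent of the input error. This proves (b). All steps can be performed blockwise. ∎

The second lemma finds the eigenvectors of a reflection without pivoting or randomness.

**Lemma 3.** *Let $S$ be a reflection of order $d\le n$, given with error at most $c_0u$. One can compute a diagonal sign matrix $D$ and a matrix within $\Gamma u$ of a unitary $U$, such that $\|U^*SU-D\|\le\Gamma u$. The work is $O(d^\alpha\log(n/\varepsilon))$ and the depth is $O(\log^3(n/\varepsilon))$.*

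*Proof.* The case $d=1$ is immediate. Otherwise split the coordinates into halves and let $J=\operatorname{diag}(I,-I)$. The matrix
$$C=(SJ+JS)/2=\operatorname{diag}(S_{11},-S_{22})$$
has norm at most one and commutes with both $S$ and $J$. Apply Lemma 2 to $C$. Then $T=\varphi(C)J$ is a block-diagonal reflection, and
$$(S+T)^2=2I+2\varphi(C)C\succeq I.$$

Let $W=\operatorname{polar}(S+T)$, which is a reflection. We have $(S+T)S=T(S+T)$, and $(S+T)^2$ commutes with $S$. Hence $WS=TW$, that is, $WSW=T$. The singular values of $(S+T)/2$ lie in $[\frac12,1]$, so App. A computes $W$ with error at most $\Gamma u$.

The computed $T$ is block diagonal and within $\Gamma u$ of $T$. By Lemma 2(b), each of its two blocks is again within $c_0u$ of a reflection. Recurse on both blocks in parallel, and take $U=W\operatorname{diag}(U_1,U_2)$ and $D=\operatorname{diag}(D_1,D_2)$.

Every call receives input of the same accuracy, so the errors add over the $\lceil\log_2d\rceil$ levels. The work per level decreases geometrically, and each level has depth $O(\log n\log(n/\varepsilon))$. ∎

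*Proof of Proposition 2, part 1.* After scaling, assume the stored Hermitian input $X$ has $\|X\|\le1$. We define a recursive procedure with a counter $j$. If $j=0$, it returns $(I,0)$.

Otherwise apply Lemma 2 to $X$, and apply Lemma 3 to the result. After a permutation, we have $\|U^*\varphi(X)U-D\|\le\Gamma u$ with $D=\operatorname{diag}(I,-I)$, where one block may be empty. Since $x\varphi(x)\ge-1/2$, one spectral step shrinks the entire spectrum:
$$\|X-\varphi(X)/4\|\le3/4.$$

The matrix $Y=U^*(X-\varphi(X)/4)U$ commutes with $U^*\varphi(X)U$. Its off-diagonal part $(Y-DYD)/2$ therefore has norm at most $\Gamma u$. Let $X_+$ and $X_-$ be the computed diagonal blocks of $\frac54(U^*XU-D/4)$. Then $\|X_\pm\|\le\frac{15}{16}+\Gamma u\le1$, and
$$\big\|U^*XU-\tfrac14D-\tfrac45\operatorname{diag}(X_+,X_-)\big\|\le\Gamma u.$$
Recurse on $X_\pm$ in parallel with counter $j-1$. Return $U\operatorname{diag}(U_+,U_-)$ and $\frac14D+\frac45\operatorname{diag}(\Lambda_+,\Lambda_-)$.

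The backward error satisfies $e_0\le1$ and $e_j\le\frac45e_{j-1}+\Gamma u$. The error in the unitary factor is $O(j\Gamma u)$. So $j=O(\log(1/\varepsilon))$ suffices. The block orders on each level sum to $n$, which gives work $O(n^\alpha\log^2(n/\varepsilon))$ and depth $O(\log^4(n/\varepsilon))$. ∎

*Proof of Proposition 2, part 2.* Consider a subproblem $B$ of order $d>1$ and norm at most 2. Let $B_1$ consist of its first $\lceil d/2\rceil$ columns. Diagonalize $B_1B_1^*$ to accuracy $\varepsilon'$ by part 1, and sort the eigenvalues in decreasing order.

Since $B_1B_1^*$ has rank at most $\lceil d/2\rceil$, the last $\lfloor d/2\rfloor$ columns $U_2$ of $U$ satisfy $\|U_2^*B_1\|^2=O(\varepsilon')$. Thus $U^*B$ is block upper triangular up to an error $O(\sqrt{\varepsilon'})$.

Discard the lower left block, and factor the two diagonal blocks recursively in parallel as $Q_1R_1$ and $Q_2R_2$. Multiply the upper right block by $Q_1^*$, and take $Q=U\operatorname{diag}(Q_1,Q_2)$.

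Over $O(\log n)$ levels, the error in $Q$ is $O(\varepsilon'\log n)$. The backward error is $O(\sqrt{\varepsilon'}\log n+\varepsilon'\log^2n)$. Taking $\varepsilon'$ to be a sufficiently high fixed power of $\varepsilon/n$ makes both at most $\varepsilon$ and keeps all norms below 2. The work per level decreases geometrically, and the depth grows by a factor $O(\log n)$. ∎

### B.4 Proof of Theorem 2

Write $\sigma_i=\sigma_i(A)$, and let $\varepsilon'$ be a sufficiently high fixed power of $\varepsilon/n$.

**Selecting the columns.** Diagonalize $A^*A$ to accuracy $\varepsilon'$ and add $2\varepsilon'$ to the computed eigenvalues. This defines a matrix $H=\sum_i\lambda_iu_iu_i^*$, with orthonormal $u_i$ and decreasing $\lambda_i$, such that
$$A^*A+\varepsilon'I\preceq H\preceq A^*A+3\varepsilon'I.$$
In particular, $\sigma_i^2+\varepsilon'\le\lambda_i\le\sigma_i^2+3\varepsilon'$. Set
$$V=[u_1,\dots,u_k],\qquad H_\perp=\sum_{i>k}\lambda_iu_iu_i^*,\qquad G=I+(n-k)\frac{H_\perp}{\operatorname{tr}H_\perp}.$$
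Then $I\preceq G\preceq nI$ and $g=2(n-k)$. Both $V$ and $G$ are known to accuracy $O(n\varepsilon')$. Theorem 3 returns $\mathcal I$ with $\operatorname{tr}(N^*GN)\le42k(n-k)$. Considering the two parts of $G$ separately,
$$\|V_{\mathcal I}^{-1}\|=\|N\|\le\|N\|_F\le f,\qquad \operatorname{tr}(N^*H_\perp N)\le42k\operatorname{tr}H_\perp. \tag{11}$$
Let $\Pi$ move the columns in $\mathcal I$ to the front. Factor $A\Pi$ to accuracy $\varepsilon'$ by Proposition 2.

**The leading block.** Let $A_1$ consist of the selected columns. Then
$$A_1^*A_1\succeq V_{\mathcal I}\operatorname{diag}(\lambda_1,\dots,\lambda_k)V_{\mathcal I}^*-3\varepsilon'I.$$
By (11), $\sigma_i(A_1)^2\ge\sigma_i^2/f^2-3\varepsilon'$. Hence
$$\sigma_i(R_{11})\ge\sigma_i/f-\sqrt{3\varepsilon'}-\varepsilon'\ge\sigma_i/f-\varepsilon.$$

**The trailing block.** Since $V^*N=0$, we have $N^*A^*AN\preceq N^*HN=N^*H_\perp N$. By (11),
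$$\sigma_j(AN)\le f\big(\sigma_{k+j}+\sqrt{3\varepsilon'}\big),\qquad \|AN\|_F^2\le42k\Big(\sum_{l>k}\sigma_l^2+3n\varepsilon'\Big).$$
The matrix
$$R\,\Pi^*N=\begin{pmatrix}R_{12}-R_{11}Z^*\\R_{22}\end{pmatrix} \tag{12}$$
is within $f\varepsilon'$ of $Q^*AN$ in Frobenius norm. Deleting rows does not increase singular values, so both bounds on $R_{22}$ follow.

**The interpolation coefficients.** The top block of (12) has norm at most $f\sigma_{k+1}+\varepsilon$. If $\sigma_k\ge2f\varepsilon$, then $\sigma_k(R_{11})\ge\sigma_k/(2f)$. Therefore
$$\|R_{11}^{-1}R_{12}\|\le\|Z\|+\frac{2f(f\sigma_{k+1}+\varepsilon)}{\sigma_k}\le f+2f^2+1\le3f^2.$$

The cost is that of two calls to Proposition 2 and one call to Theorem 3. ∎

## C Related Work

**Rank-Revealing Factorizations.** Hong & Pan (1992) proved that good pivots exist. Gu & Eisenstat (1996) defined strong RRQR and computed it by column exchanges. Deshpande & Rademacher (2010) derandomized volume sampling. Osinsky (2023) obtained the optimal Frobenius factor from one SVD, and is the closest deterministic predecessor of Theorem 1.

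Recent work refines pivoting and exchange rules (Damle, 2026; Osinsky & Kozyrev, 2026; Grigori & Xue, 2026). The preprint arXiv:2612.50773 sharpens the classical bounds at cost $O(nk^2)$. Tournament pivoting (Demmel et al., 2015) reduces communication, but it pivots sequentially inside each node and has superpolynomial worst-case bounds.

**Sampling and Rounding.** With random signs and no stopping, update (1) is a discretization of stochastic localization (Eldan, 2013) for volume sampling. Anari et al. (2023) used that process to sample determinantal distributions in randomized polylogarithmic depth, and theirs is the closest parallel result.

Stopping coordinates at a boundary follows discrepancy algorithms such as Bansal (2010). Inverse-trace potentials appear in Batson et al. (2012) and Avron & Boutsidis (2013). Our signing step is a standard parallel derandomization in the spirit of Luby (1993). The new ingredient is Proposition 3, whose dimension-free relative error permits large deterministic steps without approximating any distribution.

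**Fast Eigensolvers.** Spectral bisection by polar factors is developed in Nakatsukasa & Higham (2013). Shah (2025) gives a randomized finite-precision algorithm in nearly matrix multiplication time. Sobczyk (2025) gives a deterministic one in exact arithmetic. The latter yields a two-sided rank-revealing decomposition in that model, but it does not select columns.

We prove Proposition 2 because we need determinism, finite precision and small depth together. Choosing a polynomial by a trace, as in Lemma 2, recalls the purification method of Niklasson (2002). The intertwining map in Lemma 3 is a form of the direct rotation of Davis & Kahan (1970).

## D Limitations and Open Questions

The results are asymptotic. The constant in the number of rounds is very large, and we report no experiments. The constants in the conditioning bounds are worse than those of the best sequential methods. Our bound on $R_{11}^{-1}R_{12}$ is polynomial, whereas exchange methods bound each entry by a constant. Whether such an entrywise bound can be reached in polylogarithmic depth remains open.

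Banks et al. named rank-revealing QR as one of two obstacles to deterministic diagonalization of general matrices. We do not address the other, which is finding a regularizing perturbation. Colbrook (2026) treats it in nearly cubic time and exact arithmetic.
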